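# Summarizing Bursty Connections for Links of Hard Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we ask how much one must know about a bursty connection in order to pack it well. Connections are independent random rates with finite support, and the load of a link may exceed its capacity with probability at most $p$. Neither the capacity nor $p$ may be relaxed. Kleinberg, Rabani and Tardos showed that packing by a single number, an *effective bandwidth*, can lose a factor of $\Omega(p^{-1/2})$. We study what further numbers buy.

We give each connection a *label* in addition to its effective bandwidth, and allow only connections with equal labels to share a link. For arbitrary distributions, a label made of $D$ quantiles reduces the asymptotic loss to $O(p^{-1/(D+1)}\log^3 p^{-1})$. When rates are multiples of $1/M$ with $M\ge\lceil\log p^{-1}\rceil^2$, this is optimal among all labels of the same length, up to a constant factor in the logarithm of the loss. For on-off sources, the best loss with $C$ possible labels is $p^{-\Theta(1/C^2)}$, up to factors polynomial in $\log p^{-1}$.

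The same tools nearly settle the approximability of stochastic knapsack and stochastic bin-packing with arbitrary distributions. We give polynomial time algorithms with ratio $\exp(O(\sqrt{\log p^{-1}\log\log p^{-1}}))$. Under the Exponential Time Hypothesis, no polynomial time algorithm has ratio $\exp((\log p^{-1})^{1/2-\epsilon})$ for any fixed $\epsilon>0$.

## 1 Introduction

**Motivation and previous work.** An effective bandwidth [10, 13] replaces the rate distribution of a connection by one number, so that admission control needs only addition. Kleinberg, Rabani and Tardos [14] examined this idea in the worst case. They used it to obtain a constant-factor approximation for load balancing with arbitrary distributions. For links whose capacity is a hard limit they found an obstacle: packing by a single number can require $\Omega(p^{-1/2})$ times too many links [14, Corollary 2.4].

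For on-off sources they got around the obstacle by sorting connections into $O(\log p^{-1})$ classes and packing each class separately. This gives asymptotic ratio $O(\sqrt{\log p^{-1}/\log\log p^{-1}})$ for bin-packing and ratio $O(\log p^{-1})$ for knapsack. So a little side information about each connection can replace a polynomial loss by a logarithmic one. We ask how the loss depends on the amount of side information, and whether the remedy works for general sources. To our knowledge this question has not been considered.

Later work has mostly restricted the distributions or relaxed the constraints. Goel and Indyk [9] treat Poisson, exponential and on-off items. Kanas and Rzadca [12] give explicit constants for on-off items. For arbitrary distributions, Bhalgat, Goel and Khanna [3] and Li and Yuan [15] enlarge the capacity by a factor $1+\epsilon$. De [5] keeps the capacity exact for several families of distributions, but adds $\epsilon$ to the overflow probability. For arbitrary distributions with both constraints exact, we know of no published ratio of the form $p^{-o(1)}$, and of no published superconstant hardness of approximation.

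**Problems studied in this paper.** An *item* is a non-negative random variable with finite support. Items are mutually independent, and "copies" of an item are independent copies. A set of items is *feasible* if its sum exceeds $1$ with probability at most $p$. We assume that each item is feasible by itself and is not identically zero. Throughout, $p\le 1/64$, $\log$ has base 2, and
$$\ell=\lceil\log p^{-1}\rceil .$$
In statements about running time, each distribution is listed explicitly and all numbers are rationals written in binary.

**Labelled effective bandwidth.** Assign to each item $X$ one of $C$ labels and a number $\gamma(X)>0$, both depending only on $p$ and the distribution of $X$. The assignment must be *conservative*: every set of items with a common label and with $\sum\gamma(X)\le1$ is feasible. We want to minimize the *distortion*, which is the supremum of $\sum_{X\in S}\gamma(X)$ over all feasible sets $S$, whatever their labels.

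**Stochastic bin-packing.** Partition $n$ given items into the fewest feasible sets. We write $B^*$ for the optimum.

**Stochastic knapsack.** Given $n$ items with values $v_X>0$, find a feasible set of maximum value.

The first problem yields on-line algorithms for the second. Run Next Fit on the numbers $\gamma(X)$ within each label, giving any item with $\gamma(X)\ge1$ its own bin. If the distortion is $\Delta$, this uses at most $2\Delta B^*+C$ bins.

### 1.1 Our Results

**The value of a label.** With a single label, distortion $O(p^{-1/2})$ is attainable for all distributions, so the exponent in the lower bound of [14] is exact. If rates are unrestricted, no finite set of labels does better, even for two-valued items (Theorem 2.2). On-off items are much easier: $C$ labels give distortion $p^{-\Theta(1/C^2)}$, up to factors polynomial in $\ell$ (Theorem 2.3).

Our main result concerns arbitrary distributions whose rates are multiples of $1/M$. One rate in $[0,1]$ then has $M+1$ possible values, so a label has room for
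$$D=\lfloor \log C/\log(M+1)\rfloor$$
rates. We show that for small $p$ and $M\ge\ell^2$, the least distortion $\Delta$ satisfies
$$\log\Delta=\Theta\!\left(\frac{\log p^{-1}}{D+1}+\log\log p^{-1}\right)$$
for every $C$ (Theorem 4.3). Thus $\Theta(\ell/\log\ell)$ numbers per connection are necessary and sufficient for distortion polynomial in $\ell$, and no label gives constant distortion.

The approximation schemes of [3, 15] round the rates and keep the probabilities accurate. With a hard capacity we do the reverse. We round probabilities very coarsely, to powers of about $p^{1/(D+1)}$, and record the corresponding quantiles exactly. The key fact is that in any feasible set, all items outside a set of small weight have their quantiles below one common vector, and this vector certifies feasibility (Lemma 3.1).

**Knapsack and bin-packing.** The on-line algorithm above has the large additive term $C$. Off-line we can avoid it by searching for the common vector. This gives polynomial time algorithms for both problems with ratio $2^{O(\sqrt{\ell\log\ell})}$ (Theorems 5.2 and 5.3). They need no grid of rates, have no additive term, and relax no constraint.

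The square root is the correct power. Under the Exponential Time Hypothesis (ETH), there is a constant $c$ such that neither problem can be approximated in polynomial time within $2^{\sqrt\ell/\log^c\ell}$ (Theorem 6.2). Hence, under ETH, the polylogarithmic guarantees of [14] cannot be extended to general sources.

We do not determine the constants hidden in the $\Theta$'s above. Our two bounds on approximability also differ by a power of $\log\ell$ in the exponent.

### 1.2 Connections with Boxes and Graph Coloring

Our lower bounds come from an encoding of axis-parallel boxes as items, in which a set of items of bounded size is feasible exactly when the boxes have a common point (Lemma 4.1). Knapsack then becomes the problem of finding a deepest point, and bin-packing becomes piercing.

We borrow tools from both sides of this connection. The search in Lemma 5.1 uses trees of large fan-out, a device from range searching [2]. Bhore and Chan [4] obtain a similar factor, $d^{O(d)}$ in dimension $d$, in their algorithm for piercing boxes. Our hardness reduction follows that of Feige, Goldwasser, Lovász, Safra and Szegedy [7] for clique. To pass from packing to covering we randomize the witness, as Feige and Kilian [8] did for the chromatic number. Finally, our way of forcing an overflow with disjoint groups of items comes from [14, Lemmas 3.2 and 4.8].

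## 2 Preliminary Results and Examples

We use two standard facts. The first is a form of [14, Claim 3.1], and versions of the second appear in [12, 15].

**Claim 2.1** *(a) Let $0<u\le\frac12$. If the probabilities of some independent events sum to at least $2u$, then with probability greater than $u$ at least one of them occurs.*

*(b) Every feasible set $S$ has $\sum_{X\in S}\mathrm E[\min\{X,2\}]\le6$.*

**Proof.** In (a) the probability is at least $1-e^{-2u}>u$. For (b), let $Y=\sum_{X\in S}\min\{X,2\}$ have mean $\mu$. Its variance is at most $2\mu$. If $\mu>6$, Chebyshev's inequality gives $\Pr[Y\le1]\le2\mu/(\mu-1)^2<\frac12$, so $S$ is infeasible. ∎

We begin with unrestricted rates, where labels do not help.

**Theorem 2.2** *There is an effective bandwidth for all items with one label and distortion at most $22p^{-1/2}$. With any finite number of labels, the distortion is at least $\frac12\lfloor\frac12p^{-1/2}\rfloor$, even for two-valued items.*

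**Proof.** For an item $X$, let $q_X=\Pr[X>\frac12]$ and $Y_X=X\cdot\mathbf 1_{\{X\le1/2\}}$. Define
$$\gamma(X)=\min\left\{1,\ \frac{2q_X}{p}+\frac{2\,\mathrm E[Y_X]}{\sqrt p}\right\}.$$
Consider two or more items with $\sum\gamma(X)\le1$. None has $\gamma(X)=1$, so $\sum q_X\le p/2$, and $Y=\sum Y_X$ has mean at most $\sqrt p/2$. If $Y>1$, then, summing over ordered pairs,
$$\sum_{X\ne X'}Y_XY_{X'}\ \ge\ Y\left(Y-\tfrac12\right)\ >\ \tfrac12 .$$
The left side has mean at most $p/4$. Hence $\Pr[Y>1]\le p/2$, and the items are feasible.

Now let $S$ be feasible. We claim that $\sum_{X\in S}\min\{q_X,p/2\}<5\sqrt p$. Otherwise $S$ contains two disjoint groups, each with $\sum q_X\ge2\sqrt p$. By Claim 2.1(a), both then contain an item exceeding $\frac12$ with probability greater than $p$. Together with Claim 2.1(b), this gives $\sum_{X\in S}\gamma(X)\le(10+12)p^{-1/2}$.

For the lower bound, let $B=\lfloor\frac12p^{-1/2}\rfloor$. For $i\ge2$, let $X_i$ take the high value $1-(B-1)B^{-i}$ with probability $2p$, and the low value $B^{-i}$ otherwise. A set of $B$ copies of $X_i$ overflows only if two are high. This has probability at most $2B^2p^2\le p$.

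If $i<j$, then $X_i+X_j>1$ whenever $X_j$ is high, so $\{X_i,X_j\}$ is infeasible. Some such pair shares a label, and so one of the two has $\gamma>\frac12$. Its $B$ copies give the bound. ∎

An *on-off item of type $(q,s)$* equals $s$ with probability $q$ and $0$ otherwise, where $0<s\le1$. For these items the distortion falls quickly as labels are added.

**Theorem 2.3** *For on-off items and $C\ge2$ labels, the least distortion is at least $\lfloor p^{-1/(18C^2)}\rfloor/(3C)$ and at most $O(\ell^2p^{-1/(C(C-1))})$.*

**Proof.** For an item of type $(q,s)$, let $k\ge2$ be the integer with $\frac1k<s\le\frac1{k-1}$. Put
$$\kappa=\tfrac1k\min\{1,qp^{-1/k}\}.$$
This is the modified effective bandwidth of [14], evaluated at size $1/k$.

We first show that a feasible set has $\sum\kappa\le3\ell+12$. Fix $k\le\log p^{-1}$ and let $u=p^{1/k}\le\frac12$. If the items with this $k$ had $\sum\kappa\ge3$, we could form $k$ disjoint groups of them, each with $\sum\min\{q,u\}\in[2u,3u)$. By Claim 2.1(a), an overflow would have probability greater than $u^k=p$. Items with $k>\log p^{-1}$ have $\kappa\le2qs$, and contribute at most $12$ by Claim 2.1(b).

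We use the following $C$ labels.

(i) Items with $q\ge p^{1/k}$ share one label and have $\gamma=s\le2\kappa$. This is clearly conservative.

(ii) For each $k$ with $2\le k<C$, the other items with this $k$ share a label and have $\gamma=e\kappa$, as in [14, Lemma 4.1]. An overflow needs $k$ items to be on. If $\sum\gamma\le1$, this has probability at most $(\sum q)^k/k!\le(e\sum q/k)^k\le p$.

(iii) All remaining items share the last label. With $\theta=e/p$, they have $\gamma=q(\theta^s-1)$. If $\sum\gamma\le1$, then $\mathrm E[\theta^{\sum X}]\le e$, so the overflow probability is at most $e/\theta=p$. Moreover,
$$\gamma\le qs\,\theta^s\ln\theta\le 2e\,(\ln\theta)\,p^{-1/(k(k-1))}\kappa .$$

Since $k\ge C$ in (iii), the upper bound follows.

For the lower bound, let $B=\lfloor p^{-1/(18C^2)}\rfloor$. For each of the $C+1$ integers $j$ with $2C\le j+1\le3C$, let $X_j$ have type $(p^{1/(j+1)}/B,\ 1/j)$. Then $B$ copies of $X_j$ are feasible, by a union bound over the sets of $j+1$ copies.

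Two of these items, $X_i$ and $X_j$ with $i<j$, share a label. Take one copy of $X_i$ and $j-1$ copies of $X_j$. They overflow when all are on, which has probability
$$B^{-j}p^{\,1-\frac2{j+1}+\frac1{i+1}}\ \ge\ B^{-j}p^{\,1-\frac1{6C}}\ >\ p .$$
So $X_i$ or $X_j$ has $\gamma>1/(3C)$, and its $B$ copies give the bound. ∎

## 3 Effective Bandwidth for Arbitrary Distributions

### 3.1 Profiles

Fix an integer $t\ge1$ and let $\rho=2^t$. Let $d\ge0$ be the largest integer with $\rho^d<1/(2p)$, and note that $d\le\ell-2$. Put
$$m=d+1,\qquad \eta=\frac1{16\rho m},\qquad K=7\ell m .$$

Consider an item $X$ and a *weight* $w\in(0,1]$. One should think of $w$ as the share of a bin offered to $X$. For $0\le j\le d$, let $Q_j$ be the least $x\ge0$ with $\Pr[X>x]\le w\rho^{-j}$. Then $Q_0\le\dots\le Q_d$, each $Q_j$ is zero or a value of $X$, and
$$\Pr[X>Q_j]\ \le\ w\rho^{-j}\ \le\ \Pr[X\ge Q_j].\tag{1}$$
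Let $X^0=\min\{X,Q_0\}$. The *profile* $\pi(X,w)$ is the vector $(x_0,\dots,x_d)$ given by
$$x_0=\frac{2\ell\,\mathrm E[X^0]}{w},\qquad x_j=Q_j\quad(1\le j\le d).$$
The coordinate $x_0$ accounts for the common small values of $X$. The others describe increasingly rare bursts.

By (1), $\mathrm E[X^0]\ge wQ_0$, and so $x_0\ge2\ell Q_0$. We can therefore write
$$X^0=\frac{x_0}{2\ell}\,Z_X\qquad\text{with } 0\le Z_X\le1 .\tag{2}$$
Here $\mathrm E[Z_X]=w$ if $x_0>0$, and we take $Z_X=0$ if $x_0=0$.

A *pattern* is a possibly empty sequence $j_1,\dots,j_k$ of positive integers with sum at most $d$. A non-negative vector $y=(y_0,\dots,y_d)$ is *safe* if
$$y_0+y_{j_1}+\dots+y_{j_k}\le1\quad\text{for every pattern.}$$
Safety can be tested by dynamic programming with $O(m^2)$ arithmetic operations. We compare vectors coordinatewise. Any non-negative vector below a safe vector is safe.

**Lower Bounding the Optimal Solution.** The next lemma is the main step. It holds for every choice of weights, and we will use two different choices.

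**Lemma 3.1** *Let $S$ be a feasible set with weights $w_X\in(0,1]$. There is a safe vector $y$ such that the items of $S$ with $\pi(X,w_X)\not\le y$ have total weight at most $K$.*

**Proof.** If $S$ has weight less than $7\ell$, take $y=0$. Otherwise, let $y_j$ be the largest number such that the items with $x_j\ge y_j$ have weight at least $7\ell$. The items with $x_j>y_j$ have weight less than $7\ell$. Summing over the $m$ coordinates gives the bound $K$. It remains to show that $y$ is safe.

Suppose that $y_0+y_{j_1}+\dots+y_{j_k}>1$ for some pattern. We greedily choose disjoint groups $G_0,\dots,G_k\subseteq S$ as follows. The group $G_0$ consists of items with $x_0\ge y_0$ and has weight in $[4\ell,4\ell+1)$. For $i\ge1$, the group $G_i$ consists of items with $x_{j_i}\ge y_{j_i}$ and has weight in $[2,3)$. This is possible because each weight is at most $1$ and $4\ell+1+3d\le7\ell$.

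For $i\ge1$, inequality (1) gives $\sum_{X\in G_i}\Pr[X\ge y_{j_i}]\ge2\rho^{-j_i}$. By Claim 2.1(a), the load of $G_i$ is at least $y_{j_i}$ with probability at least $\rho^{-j_i}$.

The load of $G_0$ is at least $y_0$ with probability at least $\frac12$. This is trivial if $y_0=0$. Otherwise $Z=\sum_{X\in G_0}Z_X$ has mean $\mu\ge4\ell$ and variance at most $\mu$, so $\Pr[Z<2\ell]\le4/\mu\le\frac12$. By (2), the load of $G_0$ is at least $y_0Z/(2\ell)$.

The groups are independent. Hence $S$ overflows with probability at least $\frac12\rho^{-d}>p$, a contradiction. ∎

**Upper Bounding the Overflow Probability.** Conversely, a safe vector certifies any set of sufficiently small weight that lies below it.

**Lemma 3.2** *Let $y$ be safe. Let $S$ be a set of items with weights $w_X$ such that $\pi(X,w_X)\le y$ for all $X\in S$ and $\sum w_X\le\eta$. Then $S$ is feasible.*

**Proof.** Let $J_X$ be the number of indices $j\in\{0,\dots,d\}$ for which $X$ exceeds its quantile $Q_j$. If $J_X=0$, then $X=X^0$. If $J_X=j$ with $1\le j\le d$, then $X\le Q_j\le y_j$.

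Suppose that $\sum J_X\le d$ and $\sum Z_X\le2\ell$. Then the nonzero $J_X$ form a pattern, and $\sum X^0\le y_0$ by (2). Since $y$ is safe, there is no overflow. We show that each of the two conditions fails with probability at most $p/2$.

By (1), $\Pr[J_X\ge j]\le w_X\rho^{1-j}$ for $1\le j\le m$. Thus $\mathrm E[\rho^{J_X}]\le1+m\rho w_X$, and $\mathrm E[\rho^{\sum J_X}]\le e^{1/16}$. Apply Markov's inequality to $\rho^{\sum J_X}-1$, and recall that $\rho^m\ge1/(2p)$:
$$\Pr\Big[\sum J_X\ge m\Big]\le\frac{e^{1/16}-1}{\rho^m-1}\le\frac1{4\rho^m}\le\frac p2 .$$
Next, $2^z\le1+z$ on $[0,1]$, so $\mathrm E[2^{Z_X}]\le1+w_X$. Hence
$$\Pr\Big[\sum Z_X>2\ell\Big]\le e^{\eta}2^{-2\ell}\le2p^2\le\frac p2 .\qquad ∎$$

### 3.2 The Labels

Each item now finds its own weight. Let $u(X)$ be the first number in the sequence $1,\frac12,\frac14,\dots$ for which $\pi(X,u(X))$ is *not* safe. Once $w$ is smaller than $\mathrm E[X]$ and than every positive probability in the distribution, we have $X^0=X$ and $x_0>1$. So $u(X)$ exists and can be found in polynomial time. Define
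$$\gamma(X)=\min\{1,\ 2u(X)/\eta\}.$$
If $u(X)<1$, the profile $\pi(X,2u(X))$ is safe, and the label of $X$ is its list of quantiles $(x_1,\dots,x_d)$. If $u(X)=1$, the label is $(0,\dots,0)$.

**Theorem 3.3** *For every integer $D\ge0$ there is a labelled effective bandwidth for all items, computable in polynomial time, whose labels are lists of at most $D$ rates and whose distortion is $O(\ell^3p^{-1/(D+1)})$. On items whose rates are multiples of $1/M$, it uses at most $(M+1)^D$ labels.*

**Proof.** Take $t=\lceil\ell/(D+1)\rceil$. Then $d\le D$ and $\rho\le4p^{-1/(D+1)}$. The coordinates of a safe vector are at most $1$, which gives the number of labels.

Consider two or more items with a common label and $\sum\gamma(X)\le1$. Each has $\gamma(X)<1$, so the weights $2u(X)$ sum to at most $\eta$. The profiles at these weights are safe and differ only in $x_0$. The one with the largest $x_0$ lies above all the others, so the items are feasible by Lemma 3.2.

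Now let $S$ be feasible, and apply Lemma 3.1 with the weights $u(X)$. None of these profiles is safe, so none lies below $y$. Therefore $\sum_{X\in S}u(X)\le K$, and
$$\sum_{X\in S}\gamma(X)\le2K/\eta=224\,\rho\,\ell m^2=O(\ell^3p^{-1/(D+1)}).\qquad ∎$$

## 4 A Lower Bound on the Length of Labels

We now show that one item can carry many independent coordinates, one at each scale of probability. Write $[s]=\{1,\dots,s\}$. A pair $\alpha,\beta\in[s]^h$ describes the box $\prod_j[\alpha_j,\beta_j]$. We allow $\alpha_j>\beta_j$, in which case the box is empty.

**Lemma 4.1** *Let $h,s,B,M$ be positive integers with $M>2hs$ and $p\le(32hB^2)^{-10h}$. To each pair $\alpha,\beta\in[s]^h$ we can associate an item whose rates are multiples of $1/M$, so that the following hold.*

*(i) If two items $X,Y$ have $\alpha_j(X)>\beta_j(Y)$ for some $j$, then $\{X,Y\}$ is infeasible.*

*(ii) Every set of at most $B$ items that contains no such pair of distinct members is feasible.*

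**Proof.** Let $R=32hB^2$, and let $\sigma$ be the power of two with $\sqrt p<\sigma\le2\sqrt p$. For $j\in[h]$ and $z\in[s]$, let
$$a_j(z)=\frac{(j-1)s+z}{M}<\frac12 .$$
For each $j\in[h]$, the item takes

- the *low* value $a_j(\alpha_j)$ with probability $\sigma R^{h+1-j}$, and
- the *high* value $1-a_j(\beta_j)$ with probability $\sigma R^{-(h+1-j)}$.

Otherwise it is zero. It is high with probability at most $2\sigma/R$. It is nonzero with probability at most $4\sigma R^h\le8\sqrt pR^h<1$.

In case (i), the $j$-th low value of $X$ and the $j$-th high value of $Y$ sum to more than $1$. They occur together with probability $\sigma^2>p$.

In case (ii), an overflow requires one of three events.

1. At least three items are nonzero. Since $512B^3\le R^2/2$ and $\sqrt p\le R^{-5h}$, this has probability at most $(8B\sqrt pR^h)^3\le\frac12R^{2-2h}p\le p/2$.
2. Two items are high. This has probability at most $(2B\sigma/R)^2\le p/64$.
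3. One item takes its $i$-th low value and another takes its $j$-th high value, with $i>j$. This has probability at most $B^2\sigma^2\sum_{i>j}R^{j-i}\le8hB^2p/R=p/4$.

The list is complete. No single value exceeds $1$, and two low values never overflow. A low value of index $i$ and a high value of index $j$ do not overflow when $i<j$, and by hypothesis they do not overflow when $i=j$. The three probabilities sum to less than $p$. ∎

**Lemma 4.2** *Let $M\ge\ell^2$ and $D=\lfloor\log C/\log(M+1)\rfloor$. Every effective bandwidth with $C$ labels, for the items whose rates are multiples of $1/M$, has distortion at least $\frac12\max\{B_1,B_2\}$, where*
$$B_1=\left\lfloor\frac{p^{-1/(40(D+1))}}{8\sqrt{D+1}}\right\rfloor,\qquad B_2=\left\lfloor\frac{\ell}{40\log\ell}\right\rfloor .$$

**Proof.** Suppose that $B_1\ge1$. Take $h=2(D+1)$, $B=B_1$ and $s=\lfloor M/(3h)\rfloor$. Then $32hB^2\le p^{-1/(10h)}$, as Lemma 4.1 requires. The condition $B_1\ge1$ also forces $h\le\ell/60$. Hence $s\ge2\sqrt M-1\ge\sqrt{M+1}$, and
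$$s^h\ge(M+1)^{D+1}>C .$$
Consider the $s^h$ items with $\alpha=\beta$. Any $B$ copies of one of them are feasible, while any two different ones are infeasible together. Two of them share a label, so one has $\gamma>\frac12$. Its $B$ copies show that the distortion is at least $B_1/2$.

Now suppose that $B_2\ge1$, and take $h=B=B_2$ and $s=2$. Lemma 4.1 applies, since $(32h^3)^{10h}\le\ell^{30h}\le2^{3\ell/4}\le p^{-1}$. For $i\in[h]$, let $X_i$ have $(\alpha_i,\beta_i)=(2,1)$, and $(\alpha_j,\beta_j)=(1,2)$ for $j\ne i$. Two copies of $X_i$ share a label and are infeasible by (i), so $\gamma(X_i)>\frac12$. But $\{X_1,\dots,X_h\}$ is feasible by (ii). ∎

**Theorem 4.3** *Let $p$ be less than a suitable absolute constant, let $M\ge\ell^2$ and $C\ge1$, and put $D=\lfloor\log C/\log(M+1)\rfloor$. Let $\Delta$ be the least distortion attainable with $C$ labels for the items whose rates are multiples of $1/M$. Then, with absolute implied constants,*
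$$\log\Delta=\Theta\!\left(\frac{\log p^{-1}}{D+1}+\log\log p^{-1}\right).$$

**Proof.** Theorem 3.3 gives the upper bound. For small $p$, the bound $\Delta\ge B_2/2$ gives $\log\Delta\ge\frac34\log\ell$. This suffices when $D+1>\ell$. Otherwise $\Delta\ge\max\{1,B_1/2\}$ gives
$$\log\Delta\ge\frac{\log p^{-1}}{40(D+1)}-\tfrac12\log\ell-O(1),$$
and we add the two inequalities. ∎

The first bound in Lemma 4.2 does not depend on the summaries being used additively.

**Corollary 4.4** *With $M$, $C$ and $B_1$ as in Lemma 4.2, suppose that each distribution is summarized by one of $C$ symbols. Every deterministic bin-packing algorithm that sees only the symbols and always returns a feasible packing has asymptotic ratio at least $B_1$, whatever its running time.*

**Proof.** Assume $B_1\ge1$. Two different items $X,Y$ with $\alpha=\beta$ in the proof of Lemma 4.2 receive the same symbol. Give the algorithm $n$ copies of $X$. If it placed two in one bin, it would do the same after one of them was replaced by $Y$, and that bin would be infeasible. So it uses $n$ bins, while $\lceil n/B_1\rceil$ suffice. ∎

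## 5 The Knapsack and Bin-Packing Problems

Items below a common safe vector need not have equal labels. We can exploit this if we can find a safe vector lying above many profiles. Exhaustive search takes time $n^m$. The next lemma removes $m$ from the exponent of $n$, at a cost in the ratio that does not depend on $n$.

**Lemma 5.1** *Suppose we are given $n$ weighted profiles, and some safe vector lies above profiles of total weight $W>0$. By testing at most $(2m)^mn^2$ candidates, we can find a safe vector lying above profiles of total weight at least $W/m^m$.*

**Proof.** Let $y$ be the safe vector in the hypothesis. By lowering it, we may assume that each $y_j$ is the $j$-th coordinate of some profile. In each coordinate, replace the distinct values by their ranks $0,1,\dots$, written with $m$ digits in base $b=\lceil n^{1/m}\rceil$. For a rank $r$ and $i\in[m]$, let $r^{(i)}$ be obtained by keeping the leading $i$ digits of $r$ and setting the others to zero.

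Consider a profile $x\le y$. For each coordinate $j$, let $i_j$ be the first digit in which $x_j$ and $y_j$ differ, with $i_j=m$ if they are equal. Then
$$x_j\le y_j^{(i_j)}\le y_j .$$
There are $m^m$ index vectors $(i_0,\dots,i_d)$, so one of them is shared by profiles of weight at least $W/m^m$. The vector $z$ with $z_j=y_j^{(i_j)}$ lies above all these profiles. It is safe because $z\le y$.

If $x$ is any one of these profiles, then $z_j$ consists of the leading $i_j-1$ digits of $x_j$, one further digit, and zeros. So $z$ is determined by a profile, an index vector and $m$ digits. This leaves at most $nm^mb^m\le(2m)^mn^2$ candidates. We discard those with a rank out of range, convert the others back to values, and keep the best safe one. ∎

**Theorem 5.2** *Stochastic knapsack with arbitrary distributions has a polynomial time $2^{O(\sqrt{\ell\log\ell})}$-approximation algorithm that relaxes neither the capacity nor the overflow probability.*

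**Proof.** Use the profiles of Section 3.1 with $t=\lceil\sqrt{\ell\log\ell}\,\rceil$. Since $m\le\ell/t+1$, both $(2m)^m$ and $K/\eta$ are $2^{O(\sqrt{\ell\log\ell})}$.

The most valuable single item, of value $v_{\max}$, is an $n$-approximation. If $n<(2m)^m$ we return it. Otherwise Lemma 5.1 takes polynomial time. We then try each $V=2^iv_{\max}$ with $0\le i\le\log n$, and return the best set found.

(1) Give each item the weight $w_X=2Kv_X/V$. If some weight exceeds $\eta/2$, take that item alone.

(2) Otherwise, run the search of Lemma 5.1 on the profiles $\pi(X,w_X)$. If it finds no safe vector, skip this $V$.

(3) Take the items below the vector found, one at a time, until they run out or their weight reaches $\eta/2$.

A set produced in step (3) has weight at most $\eta$, and so it is feasible by Lemma 3.2.

Consider the guess with $V\le\mathrm{OPT}<2V$. An item taken in step (1) has value at least $\eta V/(4K)$. If there is no such item, apply Lemma 3.1 to an optimal set, whose weight is at least $2K$. Some safe vector lies above profiles of weight at least $K$. So step (3) collects weight at least $\min\{K/m^m,\eta/2\}$. In both cases we obtain value at least
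$$V\cdot\min\left\{\frac1{2m^m},\ \frac{\eta}{4K}\right\}.\qquad ∎$$

Greedy set cover would now solve bin-packing with a further factor of $\log n$. Choosing the values suitably replaces this factor by $\ell$.

**Theorem 5.3** *Stochastic bin-packing with arbitrary distributions has a polynomial time algorithm that uses at most $2^{O(\sqrt{\ell\log\ell})}B^*$ bins and relaxes neither the capacity nor the overflow probability.*

**Proof.** Let $r$ be the ratio in Theorem 5.2, and give each item the value $v_X=\mathrm E[\min\{X,2\}]$. The total value is at most $6B^*$ by Claim 2.1(b). By Markov's inequality, any set of value at most $p$ is feasible.

Repeatedly fill a bin by running the knapsack algorithm on the unpacked items. Each round packs at least a $1/(rB^*)$ fraction of the remaining value. After at most $\lceil rB^*\ln(6/p)\rceil$ rounds, the remaining value is at most $pB^*$. Next Fit with sizes $v_X$ and capacity $p$, placing items of value above $p$ alone, then finishes with at most $2B^*+1$ further bins.

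Since $B^*$ is unknown, we try switching to Next Fit after every round and keep the best packing. It uses $O(r\ell)B^*$ bins. ∎

## 6 Hardness of Approximation

By the sparsification lemma [11], ETH implies that satisfiability of 3-CNF formulas with $N$ clauses cannot be decided in time $2^{o(N)}$. We also need the quasi-linear PCP theorem of Dinur [6], which builds on [1]. Combined with the bounded-occurrence reduction of [16], it takes the following form.

**Fact 6.1** *There are a constant $\delta_0>0$ and a polynomial time map from 3-CNF formulas with $N$ clauses to 3-CNF formulas with $N(\log N)^{O(1)}$ clauses, in which each variable occurs $O(1)$ times, with the following properties. A satisfiable formula is mapped to a satisfiable formula. An unsatisfiable formula is mapped to one in which every assignment violates at least a $\delta_0$ fraction of the clauses.*

**Theorem 6.2** *Assume ETH. There is a constant $c$ such that no polynomial time algorithm approximates stochastic bin-packing, or stochastic knapsack with unit values, within a factor of $2^{\sqrt\ell/\log^c\ell}$ for all sufficiently small $p$.*

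**Proof.** We start with a formula with $N$ clauses, where $N$ is large, and apply Fact 6.1.

*Disequalities.* We first move to the field $\mathbb F_5$. For each clause, require that the sum of its literals be nonzero, where the negation of $x$ is $1-x$. For each variable $x$, require that each of $x-2$, $x-3$ and $x-4$ be nonzero.

A satisfying assignment meets all these constraints. Conversely, take any assignment over $\mathbb F_5$ and reset its non-Boolean values to $0$. A clause that is now violated either had its constraint violated, or contains a variable that was reset. Each reset variable violated one of its own constraints and lies in $O(1)$ clauses. So if the formula is unsatisfiable, every assignment violates at least a $\delta$ fraction of the constraints, for a constant $\delta>0$.

Let $\mu$ be the number of constraints. By taking disjoint copies we may assume $N\le\mu\le N(\log N)^{O(1)}$. By adding private variables with coefficient zero, we may assume that each constraint $e$ reads exactly three variables. Write it as $a_e+f_e(x)\ne0$ with $f_e$ linear. Each constraint shares a variable with $O(1)$ others.

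*Checks.* We use a space $\mathbb F_5^h$ with $h=\Theta(\mu)$. It has two coordinates $x'_i,x''_i$ for each variable, and four coordinates $r_e,z_e,b_e,b'_e$ for each constraint. Each constraint $e$ has three *checks*, in which $x'$ and $x''$ are read only on the three variables of $e$.

1. Read $x',r_e,z_e,b_e$. Accept if $r_e\ne0$ and $b_e=r_e(a_e+f_e(x'))+z_e$.
2. Read $x'',r_e,z_e,b'_e$. Accept if $r_e\ne0$ and $b'_e=r_ef_e(x'')-z_e$.
3. Read $x',b_e,b'_e$. Accept if $b_e+b'_e\ne0$.

Each check accepts exactly $A=2500$ settings of the coordinates it reads. If all three accept, then $r_e(a_e+f_e(x'+x''))\ne0$, so $x'+x''$ satisfies $e$.

*Items.* Let $g=\lceil N/\log^2N\rceil$. A *test* is a sequence of $g$ checks whose constraints have pairwise disjoint sets of variables. Since $g=o(\mu)$, the number $\tau$ of tests satisfies
$$\big(3\mu(1-\delta/6)\big)^g\le\tau\le(3\mu)^g .$$
A test has $A^g$ accepted settings. For each test and each accepted setting, form the box that fixes the coordinates read and leaves the others free, identifying $\mathbb F_5$ with $[5]$. Counted with multiplicity, this gives $n=\tau A^g=2^{O(N/\log N)}$ boxes.

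Apply Lemma 4.1 with $s=5$, $B=n$, $M=11h$ and $p=(32hn^2)^{-10h}$. Pairwise intersecting boxes have a common point. Hence a set of these items is feasible if and only if its boxes have a common point. The instance can be written down in time $2^{o(N)}$, and
$$N\le\ell\le N^2(\log N)^{2c_1}\tag{3}$$
for a constant $c_1$.

*The satisfiable case.* Let $x$ satisfy every constraint. Choose $x'$ and all $z_e$ uniformly, and choose all $r_e$ uniformly among the nonzero elements, independently. Put $x''=x-x'$, and define $b_e,b'_e$ by the equations in checks 1 and 2. The resulting random point passes every check.

Each check sees a uniformly random accepted setting. This is immediate for checks 1 and 2. For check 3, the sum $b_e+b'_e=r_e(a_e+f_e(x))$ is uniform among nonzero elements and independent of $x'$, while $z_e$ makes $b_e$ uniform and independent of both. The checks in one test depend on disjoint sets of random choices. So each box contains the random point with probability exactly $A^{-g}$.

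Any one such point lies in one box of every test, so the knapsack optimum is at least $\tau$. With positive probability, $\lceil A^g(\ln n+1)\rceil$ independent points meet all the boxes. Therefore
$$B^*\le A^g(\ln n+2).$$

*The unsatisfiable case.* For any point, the assignment $x'+x''$ violates at least $\delta\mu$ constraints. So the point passes at most $3\mu(1-\delta/3)$ checks. It lies in at most one box of each test, and only if it passes all checks of that test. The number of boxes containing it is thus at most
$$\big(3\mu(1-\delta/3)\big)^g\le\tau\left(\frac{1-\delta/3}{1-\delta/6}\right)^g\le\tau e^{-\delta g/6}.$$
Hence the knapsack optimum is at most $\tau e^{-\delta g/6}$, and $B^*\ge A^ge^{\delta g/6}$.

For both problems, the optima in the two cases differ by a factor of $2^{\Omega(N/\log^2N)}$. Take $c=c_1+3$. By (3), the ratio $2^{\sqrt\ell/\log^c\ell}$ is at most $2^{N/\log^3N}$. A polynomial time algorithm with this ratio would distinguish the cases in time $2^{o(N)}$, contradicting ETH. ∎
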